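# The Optimal Norm for Generalization Bounds via Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lugosi and Neu (2022) showed that, for infinitely smooth losses, the generalization error of a learning algorithm is controlled by the information that a *noisy copy* of its output carries about the data. We ask for which losses such a bound holds, and with what constant. For every noise channel with positive densities, we identify the optimal norm on losses: it measures how well the loss can be estimated without bias from the noisy copy. For Gaussian noise, this norm is an explicit series of derivatives. It is finite only for entire functions, and it improves the dimension factor in the Wasserstein bound of Lugosi and Neu from $d$ to $d/\log^2 d$, which is the best that Gaussian smoothing can give. Among channels that yield a Wasserstein-2 bound in dimension $d\ge2$, additive noise can handle all losses with $s$ derivatives if and only if $s>2$, and general noise if and only if $s>1$. Finally, we show that no channel reproduces all the guarantees of the convex-analytic framework.

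## 1. Introduction

A learning algorithm receives a sample $S_n=(Z_1,\dots,Z_n)$ of i.i.d. points with law $\mu$ and returns a possibly random hypothesis $W_n\in\mathcal W$. Given a loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R_+$, write $\bar\ell(w,z)=\ell(w,z)-\mathbb E\,\ell(w,Z)$ for its centered version. The generalization error is
$$\mathrm{gen}(W_n,S_n)=\frac1n\sum_{i=1}^n\bar\ell(W_n,Z_i).$$
Russo and Zou (2016) and Xu and Raginsky (2017) bounded its expectation by a multiple of $\sqrt{I(W_n;S_n)/n}$. For deterministic algorithms this mutual information is often infinite.

A remedy is to add noise in the analysis only. Let $X=W_n+\sigma\xi$, where $\xi$ is a standard Gaussian vector in $\mathbb R^d$. Lugosi and Neu (2022) observed that $I(X;S_n)$ comes from a dependence measure that is strongly convex with respect to a smoothed total variation norm. Their general theorem then gives
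$$\bigl|\mathbb E\,\mathrm{gen}(W_n,S_n)\bigr|\le\sqrt{\frac{2\,C\,I(X;S_n)}{n}},\tag{1}$$
where $C$ depends on the dual norm of the loss. The left side concerns the clean output, the right side concerns the noisy one, and no error term is paid for the difference. They bounded the dual norm for infinitely smooth losses, and conjectured that a finer analysis of Gaussian smoothing would remove this assumption and improve the dependence on $d$.

Their norm is one admissible choice among many. We ask what the best choice is: **for a given noise, which losses satisfy (1), and what is the smallest norm of the loss that can serve as the constant?** We show that the answer is given by unbiased estimation of the loss from $X$. This has the following consequences.

- For Gaussian noise, the optimal squared norm is, up to centering, $\sup_w\sum_{k\ge0}\sigma^{2k}\|\nabla^kf(w)\|_F^2/k!$. For a continuous loss, (1) can hold only if almost every $\bar\ell(\cdot,z)$ is entire. Thus the first half of the conjecture fails for every norm.
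- The second half holds for the optimal norm: the factor $d$ improves to $d/\log^2d$, and no choice of $\sigma$ does better.
- Other noises need less smoothness. Subject to a Wasserstein-2 bound on the information, the threshold is two derivatives for additive noise (when $d\ge2$) and one derivative for general noise. Both endpoints fail.
- For quadratic losses on the sphere, the best channel costs a factor of order $\sqrt d$, while a different strongly convex dependence measure costs $\log d$.

The closest earlier work is Section 4.3 of Lugosi and Neu (2022); Wasserstein bounds of the same kind appear in Lugosi and Neu (2023). The perturbation analysis of Neu et al. (2021) allows rougher losses but pays an additive sensitivity term. Related derandomization and transport bounds are given by Lemire Paquin et al. (2026) and Beck et al. (2026). Gaussian perturbations have also been used to control linear and quadratic forms (Catoni and Giulini, 2017) and tensors (Aden-Ali, 2025). These works give sufficient conditions, and we know of no earlier converse to (1).

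Our tools come from classical estimation theory. The duality in Lemma 2 is a uniform version of the theorem of Barankin (1949) on locally best unbiased estimators; Polyanskiy and Wu (2019) develop related dualities for biased estimation. The Gaussian formula rests on the isometry of Bargmann (1961), and it is classical that estimable functions of a Gaussian mean are entire (see Stefanski, 1989). Our contribution is to show that these objects determine the generalization bound exactly, and to work out the resulting thresholds.

## 2. Preliminaries

We assume $\mathbb E\sup_w\ell(w,Z)<\infty$, and read expectations of suprema as outer expectations when needed. We write $\langle Q,f\rangle=\int f\,dQ$, and use $D$ for relative entropy and $|\cdot|$ for the Euclidean norm. The law of $W_n$ is $Q_0$, and its conditional laws given $S_n$ and $Z_i$ are $P_{|S}$ and $P_{|Z_i}$.

A *channel* $K$ is a jointly measurable family $(p_w)_{w\in\mathcal W}$ of strictly positive probability densities with respect to a $\sigma$-finite measure $\nu$. Unmarked integrals are against $\nu$. For a signed measure $v$ and a function $g$, put
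$$Kv=\int p_w\,dv(w),\qquad K^*g(w)=\int g\,p_w .$$
The noisy copy $X$ is drawn from $p_{W_n}$. The associated conditional dependence measure is $h(Q)=D(KQ\|KQ_0)$, and $\mathbb E\,h(P_{|S})=I(X;S_n)$. Its Bregman divergence is $D(KQ\|KQ')$. Accordingly, $h$ is $\alpha$-strongly convex with respect to a norm if $D(KQ\|KQ')\ge\frac\alpha2\|Q-Q'\|^2$ for all $Q,Q'$.

For a bounded measurable $f:\mathcal W\to\mathbb R$, define
$$\|f\|_K^2=\inf_{g:\,K^*g=f}\ \inf_{c\in\mathbb R}\ \sup_{w\in\mathcal W}\int(g-c)^2p_w .$$
The outer infimum runs over unbiased estimators of $f$, and equals $\infty$ if there are none. This is an extended seminorm that vanishes on constants.

We also need a local version. For a finitely supported distribution $Q$, let $T_Q$ be the space of signed measures of total mass zero on its support. Put
$$\|v\|_Q^2=\int\frac{(Kv)^2}{KQ},\qquad V_Q(f)=\sup_{v\in T_Q}\bigl\{2\langle v,f\rangle-\|v\|_Q^2\bigr\}.$$
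Equivalently, $V_Q(f)$ is the least $V$ such that $\langle v,f\rangle^2\le V\|v\|_Q^2$ on $T_Q$. Suprema of $V_Q$ are always over finitely supported $Q$.

Finally, $C_n(\ell,\mu)$ denotes the least $C$ for which (1) holds for all algorithms. A least constant is $\infty$ when no finite one exists.

## 3. Main result and proof

**Theorem 1.** *Let $K$ be any channel.*

*(a) For each bounded measurable $f$, the least $C$ such that $\langle Q-Q',f\rangle^2\le2C\,D(KQ\|KQ')$ for all $Q,Q'$ is $\|f\|_K^2$.*

*(b) For every $n$, $\ell$ and $\mu$,*
$$\sup_Q\mathbb E\,V_Q\bigl(\bar\ell(\cdot,Z)\bigr)\ \le\ C_n(\ell,\mu)\ \le\ \mathbb E\sup_QV_Q\bigl(\bar\ell(\cdot,Z)\bigr)=\mathbb E\,\|\bar\ell(\cdot,Z)\|_K^2 .$$

*(c) If $Z$ is a uniform sign and $\ell(w,z)=\|f\|_\infty+zf(w)$, then $C_n(\ell,\mu)=\|f\|_K^2$ for every $n$.*

By (a), whenever $h$ is $\alpha$-strongly convex with respect to a norm, its dual norm satisfies $\|f\|_*^2/\alpha\ge\|f\|_K^2$. Part (c) shows that no other method of proof can do better. If a symmetric functional $N$ makes (1) valid with $C=\mathbb E\,N(\bar\ell(\cdot,Z))^2$ for all learning problems, then $N(f)\ge\|f\|_K$ for every $f$.

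The key step is the following duality.

**Lemma 2.** *We have $\|f\|_K^2=\sup_QV_Q(f)$. When this quantity is finite, the infima defining it are attained.*

*Proof.* If $K^*g=f$ and $v\in T_Q$, the Cauchy–Schwarz inequality gives
$$\langle v,f\rangle^2=\Bigl(\int(g-c)\,Kv\Bigr)^2\le\|v\|_Q^2\int(g-c)^2KQ .$$
Hence $V_Q(f)\le\|f\|_K^2$. For the converse, suppose $N^2=\sup_QV_Q(f)<\infty$. We build an estimator in three steps.

*One distribution.* For a finite set $F\subseteq\mathcal W$, let $U_F$ be the convex set of functions $g\in\bigcap_{w\in F}L_2(p_w)$ such that $K^*g-f$ is constant on $F$. Let $Q$ have support $F$. The map $Kv/KQ\mapsto\langle v,f\rangle$, for $v\in T_Q$, is a well-defined functional of norm at most $N$ on a subspace of $L_2(KQ)$. Its Riesz representer $g$ satisfies $\int g^2KQ\le N^2$. Taking $v=\delta_w-\delta_{w'}$ shows that $g\in U_F$.

*One finite set.* Fix $\varepsilon>0$. Let $A$ be the set of $a\in\mathbb R^F$ for which some $g\in U_F$ has $\int g^2p_w\le a_w$ for all $w\in F$. This set is nonempty, convex and upward closed. Suppose it misses the constant vector $N^2+\varepsilon$. Separation then gives a distribution $Q$ on $F$ with $\int g^2KQ\ge N^2+\varepsilon$ for all $g\in U_F$. Mixing $Q$ with a small amount of the uniform distribution on $F$ contradicts the first step. So some $g_{F,\varepsilon}\in U_F$ satisfies $\max_{w\in F}\int g_{F,\varepsilon}^2\,p_w\le N^2+\varepsilon$.

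*All of $\mathcal W$.* Direct the pairs $(F,\varepsilon)$ by increasing $F$ and decreasing $\varepsilon$, and fix an ultrafilter containing all tails. For each $w$, the functions $g_{F,\varepsilon}\sqrt{p_w}$ are eventually bounded in $L_2(\nu)$. Along the ultrafilter they have a weak limit $u_w$, with $\|u_w\|_2\le N$.

Fix $w_0$ and set $g=u_{w_0}/\sqrt{p_{w_0}}$. Multiplication by $\mathbf 1\{p_w\le mp_{w_0}\}\sqrt{p_w/p_{w_0}}$ is weakly continuous for every $m$, so $u_w=g\sqrt{p_w}$. Therefore $\int g^2p_w\le N^2$ and $K^*g(w)=\lim K^*g_{F,\varepsilon}(w)$ for all $w$. It follows that $f-K^*g$ is a constant $c$, and $g+c$ is the required estimator. ∎

*Proof of Theorem 1.* Write $Q_t=(1-t)Q'+tQ$. Taylor's formula for $x\log x$ and Tonelli's theorem give
$$D(KQ\|KQ')=\int_0^1(1-t)\int\frac{(KQ-KQ')^2}{KQ_t}\,d\nu\,dt.\tag{2}$$
The Cauchy–Schwarz step of Lemma 2 applies to arbitrary $Q,Q'$. It bounds $\langle Q-Q',f\rangle^2$ by $\|f\|_K^2$ times the inner integral, for each $t$. So $C=\|f\|_K^2$ is admissible in (a).

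In the other direction, if $u\in T_Q$ and $|u|\le\delta Q$ with $\delta<1$, then (2) gives
$$D\bigl(K(Q+u)\,\|\,KQ\bigr)\le\frac{\|u\|_Q^2}{2(1-\delta)}.\tag{3}$$
Taking $u=\varepsilon v$ and $\varepsilon\to0$ shows that every admissible $C$ is at least $V_Q(f)$. Lemma 2 completes the proof of (a).

For the upper bound in (b), we use the individual-sample argument of Bu et al. (2020). Since $\mathbb E\langle Q_0,\bar\ell(\cdot,Z_i)\rangle=0$, part (a) and Cauchy–Schwarz give
$$|\mathbb E\,\mathrm{gen}|=\Bigl|\frac1n\sum_i\mathbb E\bigl\langle P_{|Z_i}-Q_0,\bar\ell(\cdot,Z_i)\bigr\rangle\Bigr|\le\frac1n\sum_i\sqrt{2I(X;Z_i)\,\mathbb E\|\bar\ell(\cdot,Z)\|_K^2}.$$
Independence implies $\sum_iI(X;Z_i)\le I(X;S_n)$, and concavity of the square root gives the claim.

For the lower bound, assume $C_n<\infty$. Fix $Q$ and a measurable map $v:\mathcal Z\to T_Q$ with finite range. For small $\varepsilon>0$, consider the algorithm
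$$P_{|S}=Q+\varepsilon\sum_{i=1}^n\bigl(v(Z_i)-\mathbb E\,v(Z)\bigr).$$
Its output has marginal law $Q$. By independence and (3),
$$\mathbb E\,\mathrm{gen}=\varepsilon\,\mathbb E\langle v(Z),\bar\ell(\cdot,Z)\rangle,\qquad I(X;S_n)\le(1+o(1))\frac{n\varepsilon^2}2\,\mathbb E\|v(Z)\|_Q^2 .$$
Insert these in (1) and let $\varepsilon\to0$. Since $2\sqrt{C_nx}-x\le C_n$, we obtain
$$\mathbb E\bigl[2\langle v(Z),\bar\ell(\cdot,Z)\rangle-\|v(Z)\|_Q^2\bigr]\le C_n .$$
Now let $v(z)$ maximize the bracket among the first $m$ terms of a dense sequence in $T_Q$ that starts at $0$. Monotone convergence yields $\mathbb E\,V_Q(\bar\ell(\cdot,Z))\le C_n$.

In (c) we have $\bar\ell(\cdot,Z)=\pm f$, so the two bounds in (b) coincide. ∎

## 4. Applications

From now on $\mathcal W\subseteq\mathbb R^d$. Let $J(K)$ be the least $J$ such that $D(p_w\|p_{w'})\le\frac J2|w-w'|^2$ for all $w,w'$. By joint convexity of $D$, it is also the least $J$ such that $D(KQ\|KQ')\le\frac J2\mathbb W_2^2(Q,Q')$ for all $Q,Q'$, where $\mathbb W_2$ is the Wasserstein-2 distance. Theorem 1 then gives
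$$|\mathbb E\,\mathrm{gen}|\le\sqrt{\frac{J(K)\;\mathbb E\|\bar\ell(\cdot,Z)\|_K^2\;\mathbb E\,\mathbb W_2^2(P_{|S},Q_0)}{n}}.\tag{4}$$
By Theorem 1(a), $\|\bar\ell(\cdot,z)\|_K\le2\sup_{z'}\|\ell(\cdot,z')\|_K$, so it suffices to bound uncentered losses.

### 4.1 Gaussian noise

Let $\mathcal W$ be nonempty, open and convex, and let $G_\sigma$ be the channel $w\mapsto w+\sigma\xi$. It has $J=\sigma^{-2}$. Write $\|\cdot\|_F$ for the Frobenius norm of a tensor. For $f\in C^\infty(\mathcal W)$, put
$$\mathcal E_\sigma f(w)=\sum_{k\ge1}\frac{\sigma^{2k}}{k!}\|\nabla^kf(w)\|_F^2=\sum_{|\alpha|\ge1}\frac{\sigma^{2|\alpha|}}{\alpha!}\bigl(\partial^\alpha f(w)\bigr)^2,$$
and set $\mathcal E_\sigma f\equiv\infty$ for all other $f$.

**Theorem 3.** *For every bounded measurable $f$,*
$$\|f\|_{G_\sigma}^2=\inf_c\,\sup_{w\in\mathcal W}\bigl\{(f(w)-c)^2+\mathcal E_\sigma f(w)\bigr\}.$$
*Moreover, if $\ell$ is continuous in $w$, then for every $\mu$ and $n$,*
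$$\sup_w\mathbb E\bigl[\mathcal E_\sigma\bar\ell(w,Z)\bigr]\le C_n(\ell,\mu)\le\mathbb E\sup_w\bigl\{\bar\ell(w,Z)^2+\mathcal E_\sigma\bar\ell(w,Z)\bigr\},$$
*and $C_n(\ell,\mu)<\infty$ implies that almost every $\bar\ell(\cdot,z)$ extends to an entire function.*

*Proof.* The Hermite polynomials $H_\alpha$ form an orthogonal basis for the standard Gaussian measure, with squared norms $\alpha!$. Let $g\in L_2(p_w)$ have coefficients $b_\alpha=\mathbb E[g(w+\sigma\xi)H_\alpha(\xi)]$. The generating function of the $H_\alpha$ gives
$$G_\sigma^*g(w+u)=\sum_\alpha\frac{b_\alpha}{\alpha!}\Bigl(\frac u\sigma\Bigr)^\alpha\qquad\text{for all }u.$$
Thus $G_\sigma^*g$ is entire. If it equals $f$ on $\mathcal W$, then $b_\alpha=\sigma^{|\alpha|}\partial^\alpha f(w)$, and Parseval's identity reads
$$\int(g-c)^2p_w=(f(w)-c)^2+\mathcal E_\sigma f(w).\tag{5}$$
This proves the formula when its left side is finite.

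Suppose instead that its right side is finite. Then $\|\nabla^kf\|_F=O(\sqrt{k!}\,\sigma^{-k})$ uniformly on $\mathcal W$, so the Taylor series at any $w$ converges to $f$ on $\mathcal W$. The coefficients $\sigma^{|\alpha|}\partial^\alpha f(w)$ therefore define some $g_w\in L_2(p_w)$ with $G_\sigma^*g_w=f$. The Gaussian location family is complete on open sets, so all the $g_w$ agree almost everywhere. Now (5) shows that the left side is finite too.

The upper bound on $C_n$ follows from Theorem 1. For the lower bound, fix $w$ and a dense sequence $(w_i)$. Let $B_m(f)$ be the supremum of $2\langle v,f\rangle-\int(G_\sigma v)^2/p_w$ over measures $v$ of mass zero on $\{w,w_1,\dots,w_m\}$. If $Q$ has this support and $Q(\{w\})\ge1-\varepsilon$, then $V_Q\ge(1-\varepsilon)B_m$. Theorem 1 and monotone convergence give $C_n\ge\mathbb E\sup_mB_m(\bar\ell(\cdot,Z))$.

Finally, let $f$ be continuous with $B=\sup_mB_m(f)<\infty$. Riesz representation gives $g$ with $\int g^2p_w\le B$ such that $G_\sigma^*g-f$ is constant on $(w_i)$, and hence on $\mathcal W$. So $f$ is entire, and $\mathcal E_\sigma f(w)\le B$ by (5). ∎

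For the squared loss $f(w)=(\langle w,a\rangle-y)^2$ on a ball, we get the dimension-free expression $\mathcal E_\sigma f=4\sigma^2|a|^2f+2\sigma^4|a|^4$. By contrast, the dual of the smoothed total variation norm is infinite for every nonconstant polynomial, even on a ball. Indeed, if it were finite, the Hahn–Banach theorem would give a bounded $g$ with $G_\sigma^*g-f$ constant on the ball, and hence on $\mathbb R^d$.

On the negative side, the logistic loss $f(w)=\log(1+e^{-w_1})$ is not entire. Its norm on a ball is therefore infinite for every $\sigma>0$.

### 4.2 Infinitely smooth losses

Let $\mathcal W=\mathbb R^d$. Let $\mathcal B_d$ be the class of smooth $f$ with $|\nabla^kf(w)[v_1,\dots,v_k]|\le1$ for all $k\ge0$, all $w$ and all unit vectors $v_i$. For this class, Lugosi and Neu obtain (4) with a factor of order $d$ in front of the Wasserstein term.

**Theorem 4.** *For $d\ge3$, up to universal constants,*
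$$\inf_{\sigma>0}\ \sup_{f\in\mathcal B_d}\frac{\|f\|_{G_\sigma}^2}{\sigma^2}\asymp\frac d{\log^2d}.$$
*In particular, if $\ell(\cdot,z)\in\beta\mathcal B_d$ for all $z$, then every algorithm satisfies*
$$|\mathbb E\,\mathrm{gen}|=O\Bigl(\frac{\beta}{\log d}\sqrt{\frac{d\;\mathbb E\,\mathbb W_2^2(P_{|S},Q_0)}n}\Bigr).$$

The proof is in Appendix A.1. No such gain is possible from a fixed number of bounded derivatives, as a standard packing example shows. Take $n=\lfloor d/2\rfloor$ and let $\mu$ be uniform on $\{1,\dots,2n\}$. Index $\frac12$-separated points $w_A$ of the unit ball by the subsets $A$ of this set. Let $\ell(w,z)=\sum_{A\ni z}\phi(w-w_A)$, where $\phi$ is a smooth radial bump of height one and radius $\frac14$. The algorithm that outputs the point indexed by its sample has $\mathrm{gen}\ge\frac12$ and $\mathbb W_2\le2$.

### 4.3 Finitely smooth losses

Keep $\mathcal W=\mathbb R^d$. For $s=m+\theta$, with $m\ge0$ an integer and $\theta\in(0,1]$, let $C^s$ be the Banach space of functions with bounded derivatives of orders $0,\dots,m$ and a $\theta$-Hölder $m$-th derivative. Thus $s=1$ means a Lipschitz function and $s=2$ means a Lipschitz gradient.

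We say that $K$ *handles* $C^s$ if $J(K)<\infty$ and $\|f\|_K<\infty$ for all $f\in C^s$. By Theorem 1(c), the second condition is necessary for (1) to hold for all such losses. Theorem 3 shows that Gaussian noise handles no $C^s$.

**Theorem 5.** *(a) Some additive channel $p_w=\kappa(\cdot-w)$ handles $C^s$ if and only if $s>2$ (when $d\ge2$) or $s>3/2$ (when $d=1$).*

*(b) Some channel handles $C^s$ if and only if $s>1$. For $s=2$ one can achieve $J(K)\|f\|_K^2\le81d$ for all $f$ with $\|f\|_\infty\le1$ and $1$-Lipschitz gradient.*

The proof is in Appendix A.2. For $d\ge2$, both positive results use Gaussian noise with a random variance. The variance is hidden in (a) and revealed in (b).

The failure at $s=1$ belongs to the information-theoretic route, because the Wasserstein bound itself survives there. If $\ell(\cdot,z)$ is $L$-Lipschitz for all $z$, a routine Gaussian comparison, recalled in Appendix A.3, gives
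$$|\mathbb E\,\mathrm{gen}|\le L\sqrt{2\pi d\;\mathbb E\,\mathbb W_2^2(P_{|S},Q_0)/n}.\tag{6}$$
By Theorem 5(b), no single channel yields such a bound through (4), whatever the constant.

### 4.4 Quadratic losses

Smoothing can also lose a power of the dimension. Let $\mathcal W$ be the unit sphere, and let $f_A(w)=\langle w,Aw\rangle$ for symmetric $A$ with operator norm at most one.

Consider first the dependence measure $\operatorname{tr}M_Q(\log M_Q-\log M_{Q_0})$, where $M_Q=\int ww^\top dQ$. By the quantum Pinsker inequality, it is $1$-strongly convex with respect to the trace norm of $M_Q$. Its average over $Q=P_{|S}$ is at most $\log d$. The theorem of Lugosi and Neu therefore gives the rate $\sqrt{\log d/n}$ for these losses.

For a channel, the worst-case value of $I(X;S_n)$ is its capacity $\operatorname{cap}(K)$, the supremum of $I(W;X)$ over input laws.

**Corollary 6.** *As $d\to\infty$, the infimum of $\operatorname{cap}(K)\sup_A\|f_A\|_K^2$, over channels for which the supremum is finite, is $\Theta(\sqrt d)$. Gaussian noise attains this order.*

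*Proof.* For $G_\sigma$, the estimator $\langle x,Ax\rangle-\sigma^2\operatorname{tr}A$ is unbiased and has second moment at most $1+4\sigma^2+2\sigma^4d$. The capacity is at most $1/(2\sigma^2)$. Taking $\sigma^2=d^{-1/2}$ gives the upper bound.

For the lower bound, ignore up to three coordinates so that $4\mid d$. We use two known results.

- Suppose Alice holds $x\in\{\pm1\}^d$ and Bob holds $d/4$ disjoint pairs $\{i,j\}$ with signs $y_{ij}$. They are promised that $x_ix_jy_{ij}$ equals the same sign $b$ on all pairs. Every public-coin one-way protocol that finds $b$ with error at most $1/3$ uses $\Omega(\sqrt d)$ bits (Gavinsky et al., 2008).
- A finite channel of capacity $c$ can be simulated exactly with public coins and, on every input, a message of expected length $O(c+1)$ (Harsha et al., 2010).

Alice sets $w=x/\sqrt d$ and Bob sets $A=\sum y_{ij}(e_ie_j^\top+e_je_i^\top)$, so that $f_A(w)=b/2$. Let $N=\sup_A\|f_A\|_K\ge1$, and pass $w$ through $K$ independently $m=\lceil40N^2\rceil$ times. By Chebyshev's inequality, the average of the optimal estimator of $f_A$ has sign $b$ with probability at least $0.9$.

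The list of these signs, over all of Bob's possible inputs, is the output of a finite channel of capacity at most $m\operatorname{cap}(K)$. Simulate this channel, and abort if the message exceeds ten times the bound on its expected length. The resulting protocol has error at most $0.2$. Hence $m\operatorname{cap}(K)+1=\Omega(\sqrt d)$. ∎

## 5. Conclusion

We close with the limits of these results.

**Individual learning problems.** Theorem 1 determines the optimal norm exactly. For a particular pair $(\ell,\mu)$, it determines $C_n$ only up to the order of a supremum and an expectation.

**Additive error terms.** The converse in Theorem 1 uses algorithms that leak little information. It concerns bounds of the form (1), and does not exclude bounds with an additional term, such as those of Neu et al. (2021).

**Dimension.** The order $d/\log^2d$ is optimal for Gaussian smoothing. We do not claim that it is the best possible factor in a Wasserstein bound for $\mathcal B_d$. Corollary 6 suggests that other dependence measures could do better.

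## Appendix A. Omitted proofs

### A.1 The proof of Theorem 4

Write $\|T\|$ for the supremum of a tensor over unit arguments. The two comparisons between $\|T\|$ and $\|T\|_F$ used below are close to those of Kozhasov and Tonelli-Cueto (2024).

*Upper bound.* Let $T$ be symmetric of order $m+1$ with $\|T\|\le1$. Let $\zeta=x+iy$ be a standard complex Gaussian vector. Orthogonality of the monomials $\zeta^\alpha$ gives $\mathbb E|T[\zeta,\dots,\zeta,\cdot]|^2=m!\,\|T\|_F^2$. We also have
$$|T[\zeta,\dots,\zeta,\cdot]|\le(|x|+|y|)^m\le2^{m/2}|\zeta|^m,\qquad\mathbb E|\zeta|^{2m}=d(d+1)\cdots(d+m-1).$$
Thus, for every $t>0$,
$$\|T\|_F^2\le2^m\binom{d+m-1}m\le2^m\frac{(1+t)^{d+m}}{t^m}\le e^{dt}\Bigl(2+\frac2t\Bigr)^m.$$
Sum the series defining $\mathcal E_\sigma$ and take $t=\sigma\sqrt{2/d}$. For $f\in\mathcal B_d$, Theorem 3 gives
$$\|f\|_{G_\sigma}^2\le1+\sigma^2\exp\bigl(2\sigma^2+2\sigma\sqrt{2d}\bigr).$$
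For $\sigma=\log d/(4\sqrt d)$, the ratio in the theorem is then at most $16d/\log^2d+2d^{3/4}$. The generalization bound follows from (4).

*Lower bound.* Let $k=\lceil\log d\rceil$. Let $Y$ be an order-$k$ tensor with independent standard Gaussian entries, and let $Y_0$ be its symmetrization. Then $\mathbb E\|Y_0\|_F^2=\binom{d+k-1}k\ge d^k/k!$.

Using a $\frac1{2k}$-net in each argument, $\|Y\|$ is at most twice the largest absolute value of $(1+4k)^{dk}$ standard Gaussians. Hence $\mathbb E\|Y_0\|^2\le\mathbb E\|Y\|^2=O(dk^2)$. So there is a symmetric $T$ with $\|T\|=1$ and $\|T\|_F^2\ge c\,d^{k-1}/(k^2k!)$, where $c>0$ is universal. Define
$$f(w)=T[w,\dots,w]\Bigl(\frac{\sin(|w|/k)}{|w|}\Bigr)^k .$$
Clearly $|f|\le1$. The second factor is an entire function of $|w|^2$, and the restriction of $f$ to any unit-speed line is entire of exponential type at most one. By Bernstein's inequality, all derivatives of such a restriction are bounded by one. By Banach's theorem, a symmetric multilinear form on Euclidean space attains its norm on the diagonal. Hence $f\in\mathcal B_d$.

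Since $\nabla^kf(0)=k!\,k^{-k}T$, the $k$-th term of $\mathcal E_\sigma f(0)$ gives
$$\frac{\|f\|_{G_\sigma}^2}{\sigma^2}\ge\frac c{k^4}\Bigl(\frac{\sigma^2d}{k^2}\Bigr)^{k-1}.$$
If $\sigma^2d\ge e^2k^2$, this is $\Omega(d^2/\log^4d)$, which suffices. Otherwise use $\sin w_1\in\mathcal B_d$. Its norm is at least one, so its ratio is at least $d/(e^2k^2)$. ∎

### A.2 The proof of Theorem 5

*Part (a), necessity.* By Lemma 2, $\|\cdot\|_K$ is a supremum of continuous linear functionals on $C^s$. If it is finite everywhere, the uniform boundedness principle gives $\|f\|_K\le C\|f\|_{C^s}$. Apply this to the real and imaginary parts of $e_\omega(w)=e^{i\langle\omega,w\rangle}$, with $|\omega|\ge1$. We obtain a complex function $g$ and a constant $b$ such that
$$K^*g=e_\omega-b,\qquad\sup_w\int|g|^2p_w\le N^2,\qquad N=O(|\omega|^s).$$

Let $\rho_R$ be the uniform density on the ball of radius $R$, and let $\hat\kappa(\omega)=\int\kappa\,e_\omega$. Put $u_R=|\kappa*(\bar e_\omega\rho_R)|$ and $v_R=\kappa*\rho_R$, so that $u_R\le v_R$. Both $\|u_R-|\hat\kappa(\omega)|\rho_R\|_1$ and $\|v_R-\rho_R\|_1$ are at most $\int\kappa(y)\|\rho_R(\cdot-y)-\rho_R\|_1\,dy$, which tends to zero as $R\to\infty$. Therefore
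$$\int\frac{u_R^2}{v_R}\le|\hat\kappa(\omega)|\int u_R+\int\bigl|u_R-|\hat\kappa(\omega)|v_R\bigr|\longrightarrow|\hat\kappa(\omega)|^2 .$$
By Fubini and Cauchy–Schwarz,
$$\Bigl|\int(e_\omega-b)\,\bar e_\omega\,\rho_R\Bigr|\le\int|g|\,u_R\le N\Bigl(\int\frac{u_R^2}{v_R}\Bigr)^{1/2}.$$
The left side tends to one. Hence, for some $c>0$,
$$|\hat\kappa(\omega)|\ge c|\omega|^{-s}\qquad\text{for all }|\omega|\ge1.\tag{7}$$

Now let $\psi=\sqrt\kappa$. Since $\|\sqrt{p_w}-\sqrt{p_{w'}}\|_2^2\le D(p_w\|p_{w'})$, finiteness of $J$ implies $\psi\in H^1(\mathbb R^d)$. We have $\nabla\kappa=2\psi\nabla\psi$. For $q\in(2,\infty]$ and $\frac1r=\frac12-\frac1q$, the Hausdorff–Young and Hölder inequalities combine with (7) to give
$$\Bigl(\int_{|\omega|\ge1}|\omega|^{(1-s)r}\,d\omega\Bigr)^{1/r}\le C'\|\psi\|_q\|\nabla\psi\|_2,\tag{8}$$
with $C'$ independent of $q$. There are three cases.

- If $d\ge3$, the Sobolev embedding allows $q=2d/(d-2)$. Then $r=d$, and (8) forces $s>2$.
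- If $d=1$, we may take $q=\infty$. Then $r=2$, and (8) forces $s>3/2$.
- If $d=2$ and $s\le2$, the left side is at least $(\pi(q-2)/2)^{1/r}$, which is of order $\sqrt q$ as $q\to\infty$. But the planar Sobolev inequality $\|\phi\|_q=O(\sqrt q)\|\phi\|_{H^1}$ and the density of $C_c^\infty$ in $H^1$ give $\|\psi\|_q=o(\sqrt q)$. This is a contradiction.

*Part (a), sufficiency.* Let $\kappa$ be the density of $\sqrt{2\tau}\,\xi$, where $\tau$ has the Gamma distribution with shape $a<s/2$ and unit scale. Then $\hat\kappa(\omega)=(1+|\omega|^2)^{-a}$, so $\kappa$ is a Bessel kernel. Convolution with it maps the Hölder–Zygmund space $\Lambda_{s-2a}\subseteq L_\infty$ onto $\Lambda_s\supseteq C^s$ (Stein, 1970, Chapter V, §4.4). Every $f\in C^s$ thus has a bounded unbiased estimator.

It remains to check that $J<\infty$. If $s>2$, take $a>1$. Joint convexity gives $J\le\mathbb E[1/(2\tau)]<\infty$.

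If $d=1$ and $s>3/2$, take $a>3/4$. Then $\kappa\in H^1$ is positive and continuous. It is proportional to $|x|^{a-1/2}\mathrm K_{a-1/2}(|x|)$, where $\mathrm K$ is the modified Bessel function, so $\kappa'/\kappa$ is bounded on $|x|\ge1$. Hence $\sqrt\kappa\in H^1$ and $\log\kappa$ is uniformly continuous. For shifts $|u|\le1$, the likelihood ratio is bounded, so the relative entropy is at most a constant times the squared Hellinger distance, which is $O(u^2)$. For $|u|\ge1$, the log-likelihood ratio is $O(|u|)$. Thus $J<\infty$.

*Part (b), necessity.* It suffices to treat $s=1$. We use the classical fact that quadratic-mean differentiability passes to estimable functions (Ibragimov and Has'minskii, 1981, §I.7), and include the argument.

If $J<\infty$, the curve $\gamma_t=\sqrt{p_{te_1}}$ is Lipschitz in the Hilbert space $L_2(\nu)$. It is therefore differentiable at some $t_0$. Let $f(w)=\min\{|w_1-t_0|,1\}$, and suppose $\|f\|_K<\infty$. Then $f$ has an unbiased estimator $g$ with $\sup_t\|g\gamma_t\|_2<\infty$.

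As $t\to t_0$, we have $g\gamma_t\to g\gamma_{t_0}$ in $L_2$ on each set $\{|g|\le m\}$, and hence weakly in $L_2(\nu)$. So
$$\frac{f(te_1)-f(t_0e_1)}{t-t_0}=\int g\,(\gamma_t+\gamma_{t_0})\,\frac{\gamma_t-\gamma_{t_0}}{t-t_0}$$
has a limit as $t\to t_0$. This contradicts the definition of $f$.

*Part (b), sufficiency.* It suffices to treat $1<s\le2$. We run the successive smoothing of Lugosi and Neu with shrinking variances, in the spirit of chaining (Asadi et al., 2018; Zhou et al., 2022). We then sample a single level, as in Rhee and Glynn (2015).

Normalize $f$ so that $\|f\|_\infty\le1$ and $\nabla f$ is $(s-1)$-Hölder with constant one. Put $\lambda=4^{-1/(s-1)}$ and $\sigma_j=\lambda^j/\sqrt d$. Taylor's formula gives $\|f-G_{\sigma_j}^*f\|_\infty\le\mathbb E|\sigma_j\xi|^s\le\lambda^{js}$.

Define $f_0=f$ and $f_{j+1}=f_j-G_{\sigma_j}^*f_j$. The operators $\mathrm{Id}-G_{\sigma_j}^*$ commute and have norm at most two on bounded functions. Hence $\|f_j\|_\infty\le b_j$, where $b_0=1$ and $b_j=(2\lambda^s)^{j-1}=(\lambda/2)^{j-1}$ for $j\ge1$. In particular, $f=\sum_jG_{\sigma_j}^*f_j$.

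Let $K$ draw $j$ with probability $\pi_j\propto b_j\sigma_j$ and output $(j,w+\sigma_j\xi)$. The estimator $g(j,x)=f_j(x)/\pi_j$ is unbiased, so
$$J(K)\,\|f\|_K^2\le\sum_j\frac{\pi_j}{\sigma_j^2}\cdot\sum_j\frac{b_j^2}{\pi_j}=\Bigl(\sum_j\frac{b_j}{\sigma_j}\Bigr)^2=d\Bigl(1+\frac2\lambda\Bigr)^2 .$$
Both factors are finite, and for $s=2$ the right side is $81d$. ∎

### A.3 The proof of Equation (6)

This argument is standard; a similar comparison underlies the analysis of the perturbed leader in Hazan (Theorem 14.2). Fix $\eta>0$, let $F=\sum_i\bar\ell(\cdot,Z_i)$, and put
$$M(w')=\sup_w\Bigl\{F(w)-F(w')-\frac\eta2|w-w'|^2\Bigr\}.$$
Integrating against couplings gives $\langle P_{|S}-Q_0,F\rangle\le\langle Q_0,M\rangle+\frac\eta2\mathbb W_2^2(P_{|S},Q_0)$.

Fix $w'$. By symmetrization and Jensen's inequality, $\mathbb E\,M(w')$ does not decrease when $F$ is replaced by $\sqrt{\pi/2}\sum_i\xi_i(\ell(\cdot,Z_i)-\ell(\cdot,Z_i'))$. Here the $Z_i'$ form an independent sample and the $\xi_i$ are standard Gaussians. Given the data, the increments of this process have variance at most $2\pi nL^2|w-\tilde w|^2$.

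The Sudakov–Fernique inequality for processes with equal means compares it with the linear process $\sqrt{2\pi n}\,L\langle\xi,w\rangle$. This gives $\mathbb E\,M(w')\le\pi ndL^2/\eta$. Hence
$$n\,\mathbb E\,\mathrm{gen}\le\frac{\pi ndL^2}\eta+\frac\eta2\,\mathbb E\,\mathbb W_2^2(P_{|S},Q_0).$$
Optimizing $\eta$ and repeating the argument for $-F$ proves (6). ∎
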